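# Depth-Free Model Selection for Regression with Multivariate Continuous Kernel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The chain rule gives a computable upper bound $\Omega_f$ on the modulus of continuity of a trained network $f$. We show that this quantity controls the prediction risk when the kernels are arbitrary continuous functions of at most $k$ variables. The kernels, weights, width and depth may all be learned from the samples. For the absolute loss, outputs of finite variance and inputs in $[-1,1]^m$ with $m\le e^{\sqrt N}$, the expected and empirical risks on $N$ samples differ, with high probability, by at most $\Omega_f(h_N)$ plus a term common to all networks. Here $h_N$ is of order $e^{-c\sqrt{\ln N}}+kN^{-c/k}$, and the common term tends to zero with $h_N$. To our knowledge, this is the first such bound for general multivariate kernels that is free of the depth and of the curse of dimensionality. For $m\ge k$, no scale below $N^{-1/k}/8$ is valid. For fixed $k$, whether a polynomial rate holds remains open. We also obtain a statement in the spirit of Hilbert's thirteenth problem with no restriction on size: almost every Boolean function of $m$ variables requires a chain-rule constant $e^{c\sqrt m}$ in any superposition of bivariate Lipschitz functions.

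**Keywords:** regression models, model selection, modulus of continuity, deep networks, superpositions of functions

## 1. Introduction

Model selection weighs the empirical risk of a regression model against its complexity. Classical criteria measure complexity by structure, such as the number of parameters or the VC dimension. Koo and Kil (2008) proposed to measure the trained function instead, through its modulus of continuity. Their modulus of continuity information criterion (MCIC) uses the modulus along the coordinate axes and bounds it from the weights by the chain rule. It can distinguish trained models of the same structure, and it needs no VC dimension.

The question is whether such a quantity can control the risk with no other information about the model. The bounds of Koo and Kil do not settle this, because they apply Hoeffding's inequality as if the estimation function were fixed before sampling. For the exact modulus, the answer is known and discouraging: bounds based on the Lipschitz constant have the rate $N^{-1/m}$ in dimension $m\ge3$ (see von Luxburg and Bousquet, 2004).

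We show that the *computed* modulus behaves differently. We consider all networks formed from sums and continuous kernels of at most $k$ variables. By the theorem of Kolmogorov (1957), these networks represent every continuous function on a cube. We propagate the coordinatewise moduli of the kernels from the inputs to the output. We then prove that the result, evaluated at one scale $h_N$, bounds the difference between the expected and empirical risks for all such networks simultaneously. The scale does not depend on the width, the depth or the kernels, nor on the input dimension as long as $m\le e^{\sqrt N}$.

The proof has two main steps. First, smoothing every kernel at scale $\tau$ changes the output of a normalized network by at most $\tau$, regardless of the depth. After this smoothing, a typical path meets only $O(k/\tau)$ nonlinear kernels. Second, once the inputs of a kernel are known to accuracy $\rho$, the kernel can be replaced by an affine map that propagates the better accuracy $3\rho/4$ with no loss. A cover of the class at one radius therefore generates a cover at a smaller radius.

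Section 2 reviews earlier bounds. Section 3 states the main results and the resulting criterion. Section 4 gives lower bounds, and Section 5 concludes. The proofs are in the appendices. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

## 2. Model Selection Criteria for Regression Models

Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be independent samples from a distribution $P$ on $X\times\mathbb R$, where $X=[-1,1]^m$ and $N\ge2$. Let $P_N$ be their empirical distribution. We assume only that $y$ has a finite variance $\sigma_y^2$. The expected and empirical risks are

$$R(f)=\int|y-f(\mathbf x)|\,dP,\qquad R_{emp}(f)=\frac1N\sum_{i=1}^N|y_i-f(\mathbf x_i)|.$$

For a perceptron $f(\mathbf x)=w_0+\sum_iw_i\tanh(\sum_jv_{ij}x_j+v_{i0})$, the MCIC adds to $R_{emp}(f)$ a multiple of $\max_j\sum_i|w_iv_{ij}|$.

Penalties of this type belong to the theory of norm-based bounds (Bartlett, 1998; Neyshabur et al., 2015). For scalar activations, Golowich et al. (2018) obtained bounds of order $\sqrt{L/N}$ at depth $L$. They also gave depth-free bounds with a slower polynomial rate under Frobenius or Schatten norm constraints. Further bounds for scalar activations are due to Sellke (2023), Nakhleh and Nowak (2026) and Shamir (2026). Gonon et al. (2024) extended path-norm bounds to pooling units, with a factor that grows with the depth. In their own settings, these results have faster rates in $N$ than ours.

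The usual route to such bounds is the contraction principle, which removes a scalar Lipschitz function at no cost. General multivariate kernels admit no such principle. The vector contraction inequality (Maurer, 2016) can lose a factor of order $\sqrt k$ per layer, so the resulting bound is exponential in the depth.

In approximation theory, Vitushkin (1954) showed that some smooth functions of many variables are not superpositions of comparably smooth functions of fewer variables. The entropy proof of this result (see Lorentz, 1986) treats one superposition scheme at a time, with constants that depend on the scheme. We need a bound for all schemes together.

## 3. Model Selection Based on the Propagated Modulus of Continuity

Throughout, $k\ge2$. Kernels with fewer than $k$ arguments are allowed.

### 3.1 The Modulus of Continuity for Networks

**Definition 1** *A $k$-network $f$ on $X$ and its propagated modulus $\Omega_f$ are obtained by finitely many applications of the following rules.*

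- *A coordinate $f=x_j$ has $\Omega_f(h)=h$.*
- *A sum $f=w_0+\sum_iw_ig_i$ of any number of $k$-networks has $\Omega_f=\sum_i|w_i|\Omega_{g_i}$.*
- *Let $g_1,\dots,g_k$ be $k$-networks. Let $\phi$ be a continuous kernel that satisfies, on the range of $(g_1,\dots,g_k)$,*
$$|\phi(\mathbf u)-\phi(\mathbf u')|\le\sum_{j=1}^k\mu_j(|u_j-u_j'|),$$
*where each $\mu_j:[0,\infty)\to[0,\infty)$ is concave and nondecreasing. Then $f=\phi(g_1,\dots,g_k)$ has*
$$\Omega_f(h)=\sum_{j=1}^k\mu_j(\Omega_{g_j}(h)).\tag{1}$$

*If every $\mu_j$ has the form $\mu_j(t)=\beta_jt$, we call $f$ a Lipschitz $k$-network. In that case $\Omega_f(h)=\Lambda(f)h$, and $\Lambda(f)$ is the chain-rule constant.*

For a kernel on a box, $\mu_j$ can be the least concave majorant of its modulus of continuity along the $j$th axis. The propagated modulus depends on the network, and not only on the function it computes. By induction,

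$$|f(\mathbf x)-f(\mathbf x')|\le\Omega_f(\|\mathbf x-\mathbf x'\|_\infty).$$

Our first lemma reduces continuous kernels to Lipschitz kernels.

**Lemma 1** *For every $k$-network $f$ and every $h>0$, there is a Lipschitz $k$-network $\tilde f$ such that*
$$2\|f-\tilde f\|_\infty+h\Lambda(\tilde f)\le\Omega_f(h).$$

The proof is in Appendix A.1. It now suffices to study the class

$$\mathcal F=\{f:\ f\text{ is a Lipschitz }k\text{-network},\ \Lambda(f)\le1,\ \|f\|_\infty\le1\}.$$

**Definition 2** *A gate is a function $G:\mathbb R^k\to\mathbb R$ for which there are weights $w_j\ge0$ with $\sum_jw_j=1$ and*
$$|G(\mathbf u)-G(\mathbf u')|\le\sum_jw_j|u_j-u_j'|.$$
*It is bounded if $|G|\le1$. Let $\mathcal N_0=\operatorname{conv}\{\pm1,\pm x_1,\dots,\pm x_m\}$ and*
$$\mathcal N_{l+1}=\operatorname{conv}\big(\mathcal N_0\cup\{G(g_1,\dots,g_k):\ G\text{ a bounded gate},\ g_j\in\mathcal N_l\}\big).\tag{2}$$

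Thus $\mathcal N_l$ has at most $l$ nonlinear layers and unrestricted width.

**Lemma 2** *Let $0<\varepsilon\le1$ and $L=\lceil4k/\varepsilon^2\rceil$. Every $f\in\mathcal F$ is within $\varepsilon$ of $\mathcal N_L$ in the supremum norm.*

The proof is in Appendix A.2. It charges the nonlinearity of each gate to a loss of range, and these losses telescope. Golowich et al. (2018) and Shamir (2026) use related telescoping arguments for matrix norms.

The next lemma takes the place of a multivariate contraction principle.

**Lemma 3** *Let $G$ be a gate with weights $w_j$, let $\mathbf z\in\mathbb R^k$, and let $\tau>0$. There is an affine map $A(\mathbf s)=a_0+\sum_ja_js_j$ with $|a_j|\le w_j$ such that*
$$|G(\mathbf u)-A(\mathbf s)|\le\tau\quad\text{whenever}\quad\|\mathbf s-\mathbf z\|_\infty\le\tau/3\ \text{ and }\ \|\mathbf u-\mathbf s\|_\infty\le\tau.$$

The proof is in Appendix A.3. The output error has the same bound $\tau$ as the input error. The lemma can therefore be applied in every layer without any accumulation of errors.

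### 3.2 Risk Bounds Based on the Propagated Modulus

Restrict $\mathcal F$ to $N$ points of $X$, and cover the resulting subset of $\mathbb R^N$ by as few closed $\ell_\infty$ balls of radius $\varepsilon$ as possible. Let $H(\varepsilon,N)$ be the logarithm of their number, maximized over the choice of points.

**Theorem 1** *For all $m\ge1$, $k\ge2$, $N\ge2$ and $0<\varepsilon\le1/2$,*
$$H(\varepsilon,N)\le\Big(\frac{k\ln(2N)}{\varepsilon}\Big)^{C\ln(1/\varepsilon)}\Big(\ln(2m)+(k/\varepsilon)^{Ck}\Big).\tag{3}$$
*Consequently, there is an absolute constant $c_0>0$ such that*
$$\varepsilon_N=e^{-c_0\sqrt{\ln N}}+kN^{-c_0/k}$$
*satisfies $H(\varepsilon_N,N)\le\varepsilon_N^2N$ whenever $\varepsilon_N\le1/2$ and $m\le2e^{\sqrt N}$.*

The proof is in Appendix B.1. For fixed $k$, the entropy is quasi-polynomial in $1/\varepsilon$ and logarithmic in $m$, although $\mathcal F$ contains networks of every size. This leads to our risk bound.

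**Theorem 2** *Let $m\le e^{\sqrt N}$ and $0<\delta<1/2$, and set*
$$h_N=5\varepsilon_N+\sqrt{\frac2N\ln\frac1\delta}.$$
*With probability at least $1-2\delta$, every $k$-network $f$ satisfies*
$$|R(f)-R_{emp}(f)|\le\Omega_f(h_N)+2\sigma_y\sqrt{h_N/\delta}.\tag{4}$$

The proof is in Appendix B.2. Since (4) holds for all networks at once, it applies to the output of any training procedure. Its last term does not depend on $f$, which suggests the criterion

$$\mathrm{MCIC}^*(f)=R_{emp}(f)+\Omega_f(h_N).\tag{5}$$

This criterion needs neither a validation set nor the noise variance. The only structural information it uses is $k$. Applying (4) to the selected network and to a competitor gives the following result.

**Corollary 1** *Under the assumptions of Theorem 2, let $\hat f$ minimize (5) over a collection $\mathcal C$ of $k$-networks, which may depend on the samples in any way. With probability at least $1-2\delta$,*
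$$R(\hat f)\le\inf_{f\in\mathcal C}\{R(f)+2\Omega_f(h_N)\}+4\sigma_y\sqrt{h_N/\delta}.$$

### 3.3 The Propagated Modulus for Estimation Functions

Given the moduli of the kernels, $\Omega_f(h)$ is computed in one forward pass. Units may be shared, because unrolling a network into a tree leaves (1) unchanged.

- For the perceptron of Section 2, $\Lambda(f)=\sum_{i}\sum_{j\ge1}|w_iv_{ij}|$. This is at most $m$ times the quantity used by Koo and Kil. For a deep perceptron with 1-Lipschitz activations, $\Lambda(f)$ is the $\ell_1$ path norm without the biases.
- A maximum of $g_1$ and $g_2$ has $\Omega=\Omega_{g_1}+\Omega_{g_2}$. So does their product, if both are bounded by 1.
- For a learned $k$-dimensional table with multilinear interpolation, $\beta_j$ is the largest absolute difference quotient along the $j$th axis. The number of entries does not enter.
- For a kernel that is Hölder continuous in each argument on a box, $\mu_j(t)=M_jt^{\alpha_j}$ with $0<\alpha_j\le1$.

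## 4. Lower Bounds

Both the bound on the number of arguments and the coordinatewise form of (1) are needed.

**Theorem 3** *Let $\mathbf x$ be uniform on $X$ and let $y=0$. For every sample, the following statements hold.*

*(a) If $m\ge k$, there is a $k$-network with $\Omega_f(h)=h$, $R_{emp}(f)=0$ and $R(f)\ge N^{-1/k}/8$.*

*(b) Suppose that (1) is replaced by $\Omega_f=\mu(\max_j\Omega_{g_j})$, where $\mu$ is a modulus of $\phi$ in the $\ell_\infty$ norm. Then there is a 2-network with $\Omega_f(h)=h$, $R_{emp}(f)=0$ and $R(f)\ge N^{-1/m}/4$.*

The proof is in Appendix B.3. Part (b) uses the familiar representation of Lipschitz functions by minima and maxima (compare Anil et al., 2019).

Part (a) shows that the exponent in Theorem 2 is optimal up to a constant factor in a range of $k$. Indeed, for fixed $\delta$, large $N$ and $\sqrt{\ln N}\le k\le\ln N/(\ln\ln N)^2$, we have $h_N\le N^{-c/k}$. For fixed $k$, the upper and lower bounds do not match.

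Theorem 1 also limits what superpositions of arbitrary size can represent. For $b:\{\pm1\}^m\to\{\pm1\}$, let $\Lambda_k(b)$ be the infimum of $\Lambda(f)$ over Lipschitz $k$-networks with $|f-b|\le1/2$ on $\{\pm1\}^m$.

**Theorem 4** *Let $m$ exceed an absolute constant, and let $2\le k\le m/(\ln m)^2$. All but a fraction $2^{-2^{m-1}}$ of the functions $b$ satisfy*
$$\exp\big(c\min\{\sqrt m,\ m/k\}\big)\le\Lambda_k(b)\le k\,2^{\lceil m/k\rceil}.$$
*In particular, if also $k\ge\sqrt m$, then $\ln\Lambda_k(b)$ has exact order $m/k$ for these functions.*

The proof is in Appendix B.4. The multilinear extension of any $b$ has all its first partial derivatives bounded by 1 on $X$. Nevertheless, approximating a typical extension by bivariate Lipschitz kernels requires a chain-rule constant of at least $e^{c\sqrt m}$, however many kernels are used.

## 5. Conclusion

The modulus of continuity computed by the coordinatewise chain rule is a valid complexity measure for trained networks whose kernels have a bounded number of arguments. It yields a risk bound and an oracle inequality at every width and depth, in input dimensions up to $e^{\sqrt N}$. We have not optimized the constants, so practical use of (5) would require calibrating $h_N$. For fixed $k$, the best valid scale lies between the orders $N^{-1/k}$ and $e^{-c\sqrt{\ln N}}$. We have not determined whether it is polynomial in $N$.

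## Appendix A.

This appendix contains the proofs of the three lemmas. We write $\operatorname{osc}g=\sup g-\inf g$.

### A.1 Proof of Lemma 1

We use induction on the network. Coordinates and sums are immediate.

Let $f=\phi(g_1,\dots,g_k)$ and $t_j=\Omega_{g_j}(h)$. If $t_j=0$, the induction hypothesis shows that $g_j$ is constant, and we absorb that argument into $\phi$. For every other $j$, concavity and monotonicity give $\alpha_j,\beta_j\ge0$ such that $\mu_j(t)\le\alpha_j+\beta_jt$ for all $t\ge0$, with equality at $t_j$.

Put $\alpha=\sum_j\alpha_j$ and

$$\tilde\phi(\mathbf u)=\frac\alpha2+\inf_{\mathbf v}\Big\{\phi(\mathbf v)+\sum_j\beta_j|u_j-v_j|\Big\},\tag{6}$$

where $\mathbf v$ runs over the range of $(g_1,\dots,g_k)$. The function $\tilde\phi$ is $\beta_j$-Lipschitz in its $j$th argument, and $|\tilde\phi-\phi|\le\alpha/2$ on that range. Hence $\tilde f=\tilde\phi(\tilde g_1,\dots,\tilde g_k)$ satisfies

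$$2\|f-\tilde f\|_\infty+h\Lambda(\tilde f)\le\alpha+\sum_j\beta_j\big(2\|g_j-\tilde g_j\|_\infty+h\Lambda(\tilde g_j)\big)\le\sum_j(\alpha_j+\beta_jt_j)\le\Omega_f(h).\qquad\square$$

### A.2 Proof of Lemma 2

*Normalization.* Extend each kernel to $\mathbb R^k$ by (6) with $\alpha=0$. Split the sums into binary sums, and unroll the network into a tree. Subnetworks with $\Lambda=0$ are constant and can be absorbed into their parents. Divide every remaining subnetwork by its chain-rule constant.

The result is a finite tree whose leaves are coordinates and whose internal nodes are gates. Let $g_v$ be the function computed at node $v$. The classes $\mathcal N_l$ are convex and symmetric, and the case $\Lambda(f)=0$ is trivial. We first show that the root function $f/\Lambda(f)$, and hence $f$, is within $\varepsilon$ of $\mathcal N_{L-1}+\mathbb R$.

*Loss of range.* Assign the interval $[-1,1]$ to each leaf. Consider a node $v$ with gate $G$ and weights $w_j$, whose children have intervals $I_j$ of lengths $r_j$. Let $B=\prod_jI_j$, and assign to $v$ the interval $G(B)$, of length $r_v$. Each $g_v$ takes its values in its assigned interval. Define

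$$\ell_v=\sum_jw_jr_j-r_v\ge0.$$

Let $p_v$ be the product of the weights on the path from the root to $v$. The sum over the internal nodes telescopes:

$$\sum_vp_v\ell_v=2-r_{\rm root}\le2.\tag{7}$$

Let $\mathbf a$ minimize and $\mathbf b$ maximize $G$ on $B$. Choose $o_j\in\{\pm1\}$ with $o_j(b_j-a_j)\ge0$, and put

$$\psi(\mathbf u)=\sum_jo_jw_ju_j-G(\mathbf u),\qquad\mathbf u\in B.$$

As a function of $o_ju_j$, $\psi$ is nondecreasing and $2w_j$-Lipschitz. Its extremes are therefore attained at the corners $\mathbf u^+$ and $\mathbf u^-$ that respectively maximize and minimize every $o_ju_j$.

Since $r_v\le\sum_jw_j|b_j-a_j|$, we have

$$\sum_jw_j\big(|u_j^+-b_j|+|a_j-u_j^-|\big)=\sum_jw_j\big(r_j-|b_j-a_j|\big)\le\ell_v.$$

Thus $G(\mathbf u^+)-G(\mathbf u^-)\ge r_v-\ell_v$, which gives

$$\operatorname{osc}\psi\le2\ell_v.\tag{8}$$

Extend $\psi$ to $\mathbb R^k$ by composing it with the coordinatewise projection onto $B$. Outside $B$, redefine $G(\mathbf u)=\sum_jo_jw_ju_j-\psi(\mathbf u)$. This is still a gate with the same weights, (8) now holds on $\mathbb R^k$, and the functions $g_v$ are unchanged.

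*Smoothing.* Let $\tau=\varepsilon/2$, and let $\mathbf Z$ be uniform on $[-\tau,\tau]^k$. Replace every gate by $\tilde G(\mathbf u)=E\,G(\mathbf u+\mathbf Z)$, and call the new node functions $\tilde g_v$. Since $\tilde G$ is a gate, $\operatorname{osc}\tilde g_v\le2$.

We claim that $\|\tilde g_v-g_v\|_\infty\le\tau$ at every node. The convex function $t\mapsto E|t+Z_j|$ equals $\tau$ at $t=\pm\tau$, so it is at most $\tau$ between these points. If the claim holds for the children of $v$, then

$$|\tilde g_v-g_v|\le\sum_jw_jE|\tilde g_j-g_j+Z_j|\le\tau.$$

This proves the claim.

Let $\tilde\psi(\mathbf u)=E\,\psi(\mathbf u+\mathbf Z)$. Its partial derivatives are averages of difference quotients of $\psi$ with step $2\tau$. By (8),

$$0\le o_j\partial_j\tilde\psi\le2\lambda_j,\qquad\text{where }\lambda_j=\min\{w_j,\ \ell_v/(2\tau)\}.$$

Put $\lambda_v=\sum_j\lambda_j\le k\ell_v/(2\tau)$. Then

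$$\tilde G(\mathbf u)=\sum_jo_j(w_j-\lambda_j)u_j+\lambda_vG'(\mathbf u),\tag{9}$$

where $G'(\mathbf u)=\lambda_v^{-1}\big(\sum_jo_j\lambda_ju_j-\tilde\psi(\mathbf u)\big)$ is a gate with weights $\lambda_j/\lambda_v$. If $\lambda_v=0$, the last term of (9) is replaced by a constant.

*Truncation.* Consider a random walk down the tree. From $v$, it takes an unmarked step to child $j$ with probability $w_j-\lambda_j$, and a marked step to child $j$ with probability $\lambda_j$. Let $M_v$ be the number of marked steps of the walk started at $v$. By (7),

$$E\,M_{\rm root}=\sum_vp_v\lambda_v\le k/\tau.$$

Let $e_l(v)$ be the distance from $\tilde g_v$ to $\mathcal N_l+\mathbb R$, and set $e_{-1}(v)=1$.

A gate applied to members of $\mathcal N_{l-1}+\mathbb R$ gives a member of $\mathcal N_l+\mathbb R$. To see this, absorb the constants into the gate and project its arguments onto $[-1,1]^k$. The new gate has oscillation at most 2, so it is a bounded gate plus a constant. Also, $G'(\tilde g_1,\dots,\tilde g_k)$ is always within 1 of a constant. Hence (9) gives, for every $l\ge0$,

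$$e_l(v)\le\sum_j(w_j-\lambda_j)e_l(j)+\sum_j\lambda_je_{l-1}(j).$$

The probabilities $\Pr\{M_v>l\}$ satisfy the same recursion with equality, and they agree with $e_l(v)$ at the leaves and at $l=-1$. By induction and Markov's inequality,

$$e_{L-1}({\rm root})\le\Pr\{M_{\rm root}\ge L\}\le\frac{k}{\tau L}\le\frac\varepsilon2.$$

Thus $f$ is within $\varepsilon$ of $\mathcal N_{L-1}+\mathbb R$. Adding the constant and clipping to $[-1,1]$ takes one more bounded gate. Clipping does not increase the error, because $\|f\|_\infty\le1$. $\square$

### A.3 Proof of Lemma 3

By translation and scaling, assume $\mathbf z=0$ and $\tau=1$.

We first prove a scalar inequality. Let $(u,s)$ and $(u',s')$ be independent random pairs with $|s|,|s'|\le1/3$ and $|u-s|,|u'-s'|\le1$. We claim that

$$E|u-u'|\le2+|Es-Es'|.\tag{10}$$

Write $u=s+e$ and $u'=s'+e'$. Replace $e$ and $e'$, independently, by random signs with the same conditional means. By Jensen's inequality, this can only increase the left side of (10). We may therefore assume $e,e'\in\{\pm1\}$.

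Let $q_+$, $q_-$ and $q_0$ be the probabilities of $e>e'$, $e<e'$ and $e=e'$. After exchanging the pairs if necessary, $q_-\le q_+$. Independence gives

$$q_-^2\le q_+q_-=\Pr\{e=e'=1\}\Pr\{e=e'=-1\}\le q_0^2/4.$$

Put $\Delta=s-s'$, so that $|\Delta|\le2/3$. The quantity $|u-u'|-2-\Delta$ is zero when $e>e'$, at most $4/3$ when $e<e'$, and at most $-2/3$ when $e=e'$. Its expectation is at most $\frac43q_--\frac23q_0\le0$. This proves (10).

Now let $K\subset\mathbb R^{1+k}$ be the convex hull of the compact set

$$\{(G(\mathbf u),\mathbf s):\ \|\mathbf s\|_\infty\le1/3,\ \|\mathbf u-\mathbf s\|_\infty\le1\}.$$

Any two points $(t,\bar{\mathbf s})$ and $(t',\bar{\mathbf s}')$ of $K$ are the means of two independent random points of this set. Applying (10) in each coordinate gives

$$t-t'\le\sum_jw_jE|u_j-u_j'|\le2+\sum_jw_j|\bar s_j-\bar s_j'|.$$

By the minimax theorem for a biaffine function on compact convex sets,

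$$\min_{|a_j|\le w_j}\ \max_{K\times K}\big\{(t-\mathbf a\cdot\bar{\mathbf s})-(t'-\mathbf a\cdot\bar{\mathbf s}')\big\}=\max_{K\times K}\Big\{t-t'-\sum_jw_j|\bar s_j-\bar s_j'|\Big\}\le2.$$

For a minimizing $\mathbf a$, all admissible values of $G(\mathbf u)-\mathbf a\cdot\mathbf s$ lie in an interval of length 2. Take $a_0$ to be its midpoint. $\square$

## Appendix B.

This appendix contains the proofs of the theorems. For a bounded nonempty set $S\subset\mathbb R^n$, define

$$\mathfrak R(S)=E\sup_{s\in S}\sum_i\xi_is(i),$$

where the $\xi_i$ are independent uniform signs. This quantity is nonnegative and is unchanged by taking the convex hull. We use three standard facts.

**(F1) Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Applying a $w$-Lipschitz map to each coordinate of $S$ gives a set with $\mathfrak R\le w\,\mathfrak R(S)$. The maps may differ between coordinates.

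**(F2) Unions** (compare Maurer et al., 2014). If $S_1,\dots,S_Q\subset[-B,B]^n$, then

$$\mathfrak R\Big(\bigcup_qS_q\Big)\le\max_q\mathfrak R(S_q)+B\sqrt{2n\ln Q}.$$

Indeed, by bounded differences, each centered supremum is sub-Gaussian with variance parameter $nB^2$.

**(F3) Covering** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). A set $S$ is said to $\gamma$-shatter a set $I$ of coordinates if there are thresholds $t_i$ such that, for every $\xi\in\{\pm1\}^I$, some $s\in S$ has $\xi_i(s(i)-t_i)\ge\gamma$ for all $i\in I$. Let $S\subset[-2,2]^N$ and $0<r\le1$. If $S$ can $(r/4)$-shatter at most $d$ coordinates, then it has an $\ell_\infty$ cover of radius $r$ whose size has logarithm at most $C(1+d)\ln^2(2N/r)$.

### B.1 Proof of Theorem 1

*A finite set of gates.* Let $L=\lceil4k/\varepsilon^2\rceil$ and $\gamma=\varepsilon/L$. Bounded gates are 1-Lipschitz in the $\ell_\infty$ norm. On $[-1,1]^k$, such a gate is determined to accuracy $\gamma$ by its values at $(C/\gamma)^k$ grid points, each rounded to one of $C/\gamma$ levels. Choose one gate for each pattern that occurs. This gives a set $\mathcal G$ with

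$$\ln|\mathcal G|\le(CL/\varepsilon)^{k+1}.$$

Define $\mathcal M_l$ by (2), using only gates from $\mathcal G$ and starting from $\mathcal M_0=\mathcal N_0$. These classes increase with $l$. By induction, every member of $\mathcal N_l$ is within $l\gamma$ of a member of $\mathcal M_l$. By Lemma 2, every member of $\mathcal F$ is within $2\varepsilon$ of $\mathcal M_L$.

Fix $N$ points, and identify functions with their vectors of values. Let $\mathcal H(\rho)$ be the logarithm of the $\ell_\infty$ covering number of $\mathcal M_L$ at radius $\rho$. Then $\mathcal H(1)=0$.

*From radius $\rho$ to radius $7\rho/8$.* Let $\varepsilon\le\rho\le1$ and $\tau=3\rho/4$. Let $\mathcal Z\subset\mathbb R^N$ be the set of centers of a minimal cover at radius $\rho$.

For $G\in\mathcal G$ and $\mathbf z=(z_1,\dots,z_k)\in\mathcal Z^k$, we define a map $T_{G,\mathbf z}:(\mathbb R^N)^k\to\mathbb R^N$. For each coordinate $i$, fix an affine map $A_i$ given by Lemma 3 for the gate $G$, the accuracy $\tau$ and the center $(z_1(i),\dots,z_k(i))$. Let $\pi_{ij}$ be the projection onto the interval $[z_j(i)-\tau/3,\ z_j(i)+\tau/3]$. Set

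$$T_{G,\mathbf z}(s_1,\dots,s_k)(i)=A_i\big(\pi_{i1}(s_1(i)),\dots,\pi_{ik}(s_k(i))\big).\tag{11}$$

Lemma 3 with $\mathbf u=\mathbf s$ shows that these values lie in $[-2,2]$. Define $\mathcal S_0=\mathcal M_0$ and

$$\mathcal S_{l+1}=\operatorname{conv}\Big(\mathcal S_0\cup\bigcup_{G,\mathbf z}T_{G,\mathbf z}(\mathcal S_l,\dots,\mathcal S_l)\Big).\tag{12}$$

We claim that, for $l\le L$, every member of $\mathcal M_l$ is within $\tau$ of a member of $\mathcal S_l$. This is clear for $l=0$, and convex combinations preserve it. It remains to consider $G(g_1,\dots,g_k)$ with $g_j\in\mathcal M_l$ and $l<L$.

Choose $s_j\in\mathcal S_l$ within $\tau$ of $g_j$, and $z_j\in\mathcal Z$ within $\rho$ of $g_j$. Since $\rho=\tau+\tau/3$, the interval $[g_j(i)-\tau,\ g_j(i)+\tau]$ meets the range of $\pi_{ij}$. It also contains $s_j(i)$, so it contains $\pi_{ij}(s_j(i))$. Lemma 3 now gives

$$\|G(g_1,\dots,g_k)-T_{G,\mathbf z}(s_1,\dots,s_k)\|_\infty\le\tau,$$

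which proves the claim.

Next, restrict all vectors to an arbitrary set of $n$ coordinates. For fixed $G$ and $\mathbf z$, expression (11) is a constant plus a sum over $j$ of scalar $w_j$-Lipschitz functions of $s_j(i)$. By (F1),

$$\mathfrak R\big(T_{G,\mathbf z}(\mathcal S_l,\dots,\mathcal S_l)\big)\le\sum_jw_j\,\mathfrak R(\mathcal S_l)=\mathfrak R(\mathcal S_l).$$

The union in (12) consists of $Q=1+|\mathcal G|e^{k\mathcal H(\rho)}$ sets, and $\mathcal S_0\subset\mathcal S_l$. Applying (F2) in each layer gives

$$\mathfrak R(\mathcal S_L)\le D\sqrt n,\qquad D=\sqrt{2\ln(2m+2)}+2L\sqrt{2\ln Q}.$$

If these $n$ coordinates are $(\rho/32)$-shattered, then $\mathfrak R(\mathcal S_L)\ge n\rho/32$. Hence $n\le(32D/\rho)^2$.

We can now use (F3) to cover $\mathcal S_L$ at radius $\rho/8$. By the claim, the same centers cover $\mathcal M_L$ at radius $7\rho/8$. With $H_0=\ln(2m+2)+\ln|\mathcal G|$, we obtain

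$$\mathcal H(7\rho/8)+H_0\le\Gamma\,\big(\mathcal H(\rho)+H_0\big),\qquad\Gamma=CkL^2\varepsilon^{-2}\ln^2(2N/\varepsilon).$$

*Iteration.* Start at $\rho=1$ and apply this inequality $J=\lceil\ln(1/\varepsilon)/\ln(8/7)\rceil$ times. Then

$$H(3\varepsilon,N)\le\Gamma^JH_0.$$

Here $\Gamma\le(k\ln(2N)/\varepsilon)^C$ and $H_0\le\ln(2m)+(k/\varepsilon)^{Ck}$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (3).

For the second assertion, put $T=\ln N$ and $t=\ln(1/\varepsilon_N)$, and take $c_0\le1$. The assumption $\varepsilon_N\le1/2$ and the definition of $\varepsilon_N$ give

$$\ln2\le t\le c_0\sqrt T,\qquad k(t+\ln k)\le c_0T.$$

In particular $k\le T$, so $\ln\big(k\ln(2N)/\varepsilon_N\big)\le C\sqrt T$. The first factor in (3), the term $(k/\varepsilon_N)^{Ck}$ and the number $\varepsilon_N^{-2}$ are therefore each at most $N^{Cc_0}$. Also, $\ln(2m)\le3\sqrt N$. Thus

$$\varepsilon_N^{-2}H(\varepsilon_N,N)\le4N^{1/2+Cc_0},$$

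where $C$ does not depend on $c_0$. Since $T\ge(\ln2/c_0)^2$, the right side is at most $N$ when $c_0$ is a sufficiently small absolute constant. $\square$

### B.2 Proof of Theorem 2

We first consider any distribution on a cube of dimension at most $m+1$. Write $Pg$ for the integral of $g$, and let

$$V=\sup_{g\in\mathcal F}(P-P_N)g.$$

The class $\mathcal F$ is symmetric. It is also separable in the supremum norm, so $V$ is measurable.

If $\varepsilon_N\le1/2$, take a cover from Theorem 1 with its centers in $[-1,1]^N$. Symmetrization and (F2), applied to these centers, give

$$EV\le2\Big(\varepsilon_N+\sqrt{2H(\varepsilon_N,N)/N}\Big)\le5\varepsilon_N.$$

If $\varepsilon_N>1/2$, the bound $EV\le5\varepsilon_N$ follows from $V\le2$. Changing one sample changes $V$ by at most $2/N$. By the bounded differences inequality, $V\le h_N$ with probability at least $1-\delta$.

On this event, let $g$ be any $k$-network, and take $\tilde g$ from Lemma 1 with $h=h_N$. Since $\operatorname{osc}\tilde g\le2\Lambda(\tilde g)$, the function $\tilde g$ is a constant plus $\Lambda(\tilde g)$ times a member of $\mathcal F$. Therefore

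$$|(P-P_N)g|\le2\|g-\tilde g\|_\infty+h_N\Lambda(\tilde g)\le\Omega_g(h_N).\tag{13}$$

If $\sigma_y=0$, apply (13) to $g=|Ey-f|$. Otherwise, put $B=\sigma_y/\sqrt{\delta h_N}$, and let the additional input $x_{m+1}$ be $(y-Ey)/B$ clipped to $[-1,1]$. The function

$$g=|Ey+Bx_{m+1}-f(\mathbf x)|$$

is a $k$-network with $\Omega_g(h)=Bh+\Omega_f(h)$. It differs from $|y-f(\mathbf x)|$ by at most

$$\eta=(|y-Ey|-B)_+\le\frac{(y-Ey)^2}{4B}.$$

We have $P\eta\le\sigma_y^2/(4B)$. By Markov's inequality, $P_N\eta\le\sigma_y^2/(4B\delta)$ with probability at least $1-\delta$. Neither event depends on $f$. On their intersection, (13) gives

$$|R(f)-R_{emp}(f)|\le\Omega_f(h_N)+Bh_N+\frac{\sigma_y^2}{2B\delta}=\Omega_f(h_N)+\frac32\sigma_y\sqrt{h_N/\delta}.\qquad\square$$

### B.3 Proof of Theorem 3

(a) Let $x_{ij}$ be the $j$th coordinate of $\mathbf x_i$. Take the single kernel

$$f(\mathbf x)=\min_i\frac1k\sum_{j\le k}|x_j-x_{ij}|.$$

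It has $\Lambda(f)=1$ and vanishes on the sample. An $\ell_1$ ball of radius $kr$ in $\mathbb R^k$ has volume $(2kr)^k/k!\le(2er)^k$. Hence $\Pr\{f\le r\}\le N(er)^k$. With $r=(2N)^{-1/k}/e$, we get $R(f)\ge r/2\ge N^{-1/k}/8$.

(b) Take $f(\mathbf x)=\min_i\max_{j\le m}|x_j-x_{ij}|$, built from binary minima and maxima. These kernels have $\mu(t)=t$ in the $\ell_\infty$ norm, so the modified rule gives $\Omega_f(h)=h$. The function $f$ vanishes on the sample, and $\Pr\{f\le r\}\le Nr^m$. With $r=(2N)^{-1/m}$, we get $R(f)\ge r/2\ge N^{-1/m}/4$. $\square$

### B.4 Proof of Theorem 4

Take the $N=2^m$ vertices of $X$ as the points. In the stated range, $\ln k=o(m/k)$ uniformly in $k$. For large $m$, it follows that

$$3\varepsilon_N\le\exp\big(-c\min\{\sqrt m,\ m/k\}\big)\le1.$$

Suppose that $\Lambda_k(b)<1/(3\varepsilon_N)$. Choose a network witnessing this inequality, clip it to $[-1,1]$, and multiply it by $3\varepsilon_N$. The result belongs to $\mathcal F$.

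Distinct functions $b$ give vectors at $\ell_\infty$ distance at least $3\varepsilon_N$. No two of these vectors lie in one ball of radius $\varepsilon_N$. By Theorem 1, there are at most $\exp(\varepsilon_N^2N)\le2^{N/2}$ such functions $b$, out of $2^N$. This proves the lower bound.

For the upper bound, split the inputs into $k$ groups of at most $q=\lceil m/k\rceil$ coordinates. Let $g_j$ be the sum of the coordinates in group $j$ with weights $1,2,4,\dots$, so that $\Lambda(g_j)<2^q$. At two distinct vertices, some $g_j$ differs by at least 2, while $b$ differs by at most 2. Thus $b=\phi(g_1,\dots,g_k)$ on the vertices, where $\phi$ is 1-Lipschitz in the $\ell_1$ norm. Extend $\phi$ by (6) with $\alpha=0$ and $\beta_j=1$, taking the infimum over the images of the vertices. The resulting network has $\Lambda\le k2^q$. $\square$
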